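# How much can new data subtract? Sharp limits on the decline of the prior sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reimherr, Meng and Nicolae measure a prior by a sample size $M(k)$ that depends on the number $k$ of observations. They observe that $M(k)$ has slope at least $-1$, so that new data never reduce the total $N(k)=k+M(k)$. This presumes that the expected posterior mean squared error at a fixed truth decreases with $k$, which can fail for a skewed prior. We determine how badly it can fail for a $d$-dimensional normal mean and an arbitrary prior. First, we find the exact dimension-free relation between the risks at two sample sizes $k<l$. It says that the total can fall to about the geometric mean $\{(k+l)N(k)\}^{1/2}$, and no further. Second, in a given dimension the largest possible inflation of the risk is governed by the single number $x=\sqrt d\,(l-k)/l$. It exceeds one by an amount of exact order $x/\sqrt{\log(e+x)}$, and it is asymptotic to $x/(2\sqrt{\log x})$ as $x\to\infty$. In particular, the worst factor for a first observation is $\{1+o(1)\}\{d/(2\log d)\}^{1/2}$. The lower bounds on this factor carry over to every regular parametric model.

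## 1. Motivation and Illustration

A prior is often summarized by the number of observations it is worth. Such a summary invites the user to add: if the prior is worth $M$ and we collect $k$ observations, the posterior should be worth $M+k$. Reimherr, Meng and Nicolae (2021), henceforth RMN, showed that $M$ must be allowed to fall as $k$ grows. Their observation (V) limits the fall by $M'(k)\ge-1$. At worst, a prior cancels each new observation as it arrives.

RMN establish (V) for the conjugate normal prior. Their general argument assumes that the posterior mean squared error (MSE), averaged over replications under the true parameter, decreases with the sample size. This paper asks what is left of (V) without that assumption. *Can new data, drawn from a correctly specified model, destroy information that the posterior already had? If so, how much?*

### 1.1. What Is Known About Data That Hurt

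Prior sample sizes beyond conjugate families were developed by Clarke (1996) and Morita et al. (2008). Das et al. (2026) review the subject, including the measure of RMN.

If the truth is drawn from the prior, the average posterior MSE is twice the Bayes risk and cannot increase. At a fixed truth, the posterior probability of that truth is a submartingale (Francetich and Kreps, 2014). Other summaries behave less well. Hart and Rinott (2022) show that the expected posterior probability of a false value can rise and fall many times. Grünwald and Kotłowski (2011) raise the problem of controlling the risk of a Bayes predictor at a single sample size, and Viering and Loog (2023) survey non-monotone learning curves. These works do not determine how large an increase can be.

Three kinds of upper bound come closest to our question.

* If the likelihood is raised to a power $\alpha<1$, the inequalities of Zhang (2006) and Alquier and Ridgway (2020) bound the expected posterior MSE for a normal mean by $1/(1-\alpha)$ times the prior MSE. They give nothing for the ordinary posterior.
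* Testing arguments (Ghosal et al., 2000) cover the ordinary posterior, but add a term of order $d/k$. That term dominates whenever the prior is worth more than the data.
* For a scalar normal mean, Chen (2023) bounds the risk of a misspecified posterior mean uniformly in the noise level, under a tail condition on the prior.

Our bounds concern the ordinary posterior, compare any two sample sizes, and hold for every prior with finite risk. To our knowledge, no sharp bound of this kind was previously available.

### 1.2. A Lesson from Skewness

Let the observations be i.i.d. $N(\theta_0,1)$, and let the baseline prior be flat. Take a compactly supported prior with mean $\mu_\pi$, standard deviation $\sigma_\pi$ and skewness $\kappa$. Let $\Delta=(\theta_0-\mu_\pi)/\sigma_\pi$ be RMN's discordance. Appendix A shows that

$$
1+M'(0)=\frac{2\Delta(2\Delta-\kappa)}{(1+\Delta^2)^2}. \tag{1.1}
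$$

For $\kappa=0$ this agrees with the conjugate formula and is non-negative. For any other $\kappa$, it is negative whenever $\Delta$ lies strictly between $0$ and $\kappa/2$. At $\Delta=1$, where a conjugate prior has constant $M$, we get $M'(0)=-\kappa/2$.

This is not an artifact of treating $k$ as continuous. If the prior is contracted towards $\theta_0$, then $M(k+1)-M(k)\to M'(0)$ for every fixed integer $k$. Hence the slope has no lower bound at any sample size.

A replacement for (V) must therefore take a different form. We show the following.

(I) The total $k+M(k)$ obeys a geometric-mean rule, whatever the dimension.

(II) In a fixed dimension it can fall only by a bounded factor.

(III) That factor is large exactly when the new data form a fraction of the sample much greater than $d^{-1/2}$.

Section 2 formulates the problem and Section 3 states the results. Section 4 describes the priors that attain the bounds, and Section 5 discusses their scope. Proofs are in the appendices.

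## 2. A General Formulation of the Worst Case

Let $X_1,X_2,\dots$ be i.i.d. $N_d(\theta_0,I)$, and put

$$
U(k)=\mathrm E_{\theta_0}\int|\theta-\theta_0|^2\,\pi(d\theta\mid X_1,\dots,X_k).
$$

A known covariance matrix reduces to this case if the loss is the squared Mahalanobis distance. The sufficient statistic $\sum_{i\le k}(X_i-\theta_0)$ is a standard Brownian motion $W$ at time $k$, so $U$ is defined for real $k\ge0$.

The flat prior has risk $2d/k$. Matching risks, as RMN do, gives the *total sample size*

$$
N(k)=k+M(k)=\frac{2d}{U(k)}.
$$

We compare two sample sizes $0\le k<l$ under one assumption, which permits improper priors when $k>0$.

**Assumption 1.** The posterior at sample size $k$ is proper, and $U(k)<\infty$.

Define the *inflation factor* $C_d(k,l)$ as the smallest constant for which

$$
U(l)\le C_d(k,l)\,U(k)
$$

for all $\theta_0$ and all priors satisfying Assumption 1. It is also the largest factor by which $N$ can fall. Observation (V) would say that $C_d(k,l)=1$.

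Dilating the prior about $\theta_0$ by a factor $c$ changes $U(t)$ into $c^2U(c^2t)$. Hence $C_d(k,l)$ depends only on $d$ and on the fraction of new data, $\delta=(l-k)/l$.

## 3. Theoretical Limits

For $z\ge0$, let $\lambda(z)$ be the non-negative root of $\lambda+\lambda^2=z$, and put

$$
G(z)=\lambda(z)^2-\lambda(z)+\log\{1+\lambda(z)\}=\int_0^z\frac{\lambda(r)^2}{r}\,dr .
$$

Our first result describes all the pairs of risks that can occur. It is proved in Appendix B.

**Theorem 1.** *Let $0\le k<l$.*

*(A) Under Assumption 1, in every dimension, $u_0=U(k)/d$ and $u_1=U(l)/d$ satisfy*

$$
G(lu_1)-G(ku_1)\le(l-k)\,u_0. \tag{3.1}
$$

*(B) Conversely, every pair $u_0,u_1\ge0$ satisfying (3.1) is the limit of $\{U(k)/d,\,U(l)/d\}$ along a sequence of proper priors with $d\to\infty$.*

To read (3.1) in terms of sample sizes, note that $\lambda=z/(1+\lambda)$ and $(1+\lambda)^2=1+\lambda+z$. Therefore $z^2/(1+2z)\le\lambda^2\le z^2$. The lower estimate turns (3.1) into

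$$
N(l)\{N(l)+4l\}\ge(k+l)N(k),\qquad\text{and so}\qquad N(l)\ge\sqrt{(k+l)N(k)}-2l. \tag{3.2}
$$

The upper estimate, with (B), shows that $N(l)=\sqrt{(k+l)N(k)}$ is attained in the limit.

For example, suppose a prior is worth 10,000 observations before any data are seen. After one observation the total is guaranteed to be at least 98, and in high dimension it can be as low as 100.

The next result says how high the dimension must be for such a collapse. It is proved in Appendices C and D.

**Theorem 2.** *Let $x=\sqrt d\,(l-k)/l$.*

*(A) There are absolute constants $c_1,c_2>0$ such that, for all $d\ge1$ and $0\le k<l$,*

$$
\frac{c_1x}{\sqrt{\log(e+x)}}\le C_d(k,l)-1\le\frac{c_2x}{\sqrt{\log(e+x)}} .
$$

*(B) As $x\to\infty$, uniformly in $(d,k,l)$,*

$$
C_d(k,l)=\{1+o(1)\}\,\frac{x}{2\sqrt{\log x}} .
$$

*(C) For $k>0$, $C_d(k,l)\le(l/k)^{1+\sqrt{d/2}}$.*

For one extra observation we have $x=\sqrt d/(k+1)$. Thus (V) is nearly correct in relative terms, for all priors at once, if and only if $k\gg\sqrt d$. For $k\ll\sqrt d$, a single observation can remove almost all of $N(k)$. The first observation is the extreme case, with $C_d(0,1)\sim\{d/(2\log d)\}^{1/2}$.

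Part (A) is informative even for $d=1$. Suppose that the working prior and the actual distribution of $\theta_0$ both have mean zero and variance at most $V$. Averaging $U(l)\le C_1(0,1)U(0)$ over $\theta_0$ bounds the risk of the posterior mean by $2C_1(0,1)V$ at every noise level. The tail condition of Chen (2023) is therefore not needed.

Nor is the inflation peculiar to normal data.

**Corollary 1.** *Let an i.i.d. model be differentiable in quadratic mean at an interior point $\theta_0\in\mathbb R^d$, with nonsingular Fisher information $J$. Define $U$ with the loss $(\theta-\theta_0)^\top J(\theta-\theta_0)$. Then, for integers $0\le k<l$,*

$$
\liminf_{n\to\infty}\ \sup_\pi\ \frac{U(nl)}{U(nk)}\ge C_d(k,l).
$$

The proof is in Appendix E.

## 4. Illustrations

Both extremal priors have two components, which exchange control of the posterior between $k$ and $l$. We take $\theta_0=0$.

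### Example 1: A Point and a Sphere

Mix a point mass at squared distance $du_0$ from the truth with the uniform distribution on the sphere $|\theta|^2=du_1$. After $t$ observations, the log marginal likelihood ratio of the point against the truth is about $-dtu_0/2$. That of the sphere is about $-dG(tu_1)/2$.

Since $G(z)\approx z^2/2$ for small $z$, the sphere is penalized only to second order. Each of its points is wrong, but their mixture imitates the true sampling distribution. The data can therefore move the posterior from the point to a much more distant sphere. Inequality (3.1) is exactly the condition for this to be possible. A similar imitation drives the inconsistency example of Barron et al. (1999).

### Example 2: A Sharp Prior with a Normal Hedge

Take $l=1$, let $\pi_a$ be uniform on the two points $\pm ae_1$, and let

$$
\pi\ \propto\ \pi_a+\varepsilon\,N_d(0,\nu I). \tag{4.1}
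$$

With the constants given in Appendix C.3, this prior attains Theorem 2(B). The weight $\varepsilon$ is small, so (4.1) has the form of a robust mixture prior (Schmidli et al., 2014), although here the wider component is itself informative.

At sample size $k$, the hedge must have small enough posterior probability to contribute little to the risk. Reversing such odds by sample size $l$ takes a logarithmic amount of evidence. This is the source of the factor $\sqrt{\log x}$.

## 5. Questions of Scope

### 5.1. Does this contradict the asymptotic formula of RMN?

No. Their theorem assumes that the posterior mean and variance behave like those of a conjugate family, and our mixtures do not. Our results show that some restriction on the prior is necessary for (V).

### 5.2. Is a collapse a sign of prior–likelihood conflict?

Not in RMN's sense, which is $M<0$. If $M(l)\le0$, the first inequality in (3.2) gives $N(k)/N(l)\le5$. Any larger collapse therefore happens to a prior that is still helpful afterwards. What is lost is part of its earlier advantage over the baseline.

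### 5.3. Limitations and Future Work

The upper bounds are for the normal model, and for the population risk rather than its bootstrap estimate. They also need a loss that covers the whole parameter. To see this, take the loss $\theta_1^2$ in dimension two, with prior mass $1-\varepsilon$ at $(0,a)$ and $\varepsilon$ at $(1,0)$. Then $U(0)=\varepsilon$, whereas $U(1)\to1$ as $a\to\infty$.

We have not found the value of $C_1(0,1)$, or the limit of $C_d$ when $x$ is held fixed. Theorem 1 describes the attainable risks at two sample sizes, and it would be useful to describe the attainable curves $M(\cdot)$ in full.

## Appendix A. Preliminaries

Translate so that $\theta_0=0$. Restricting $\pi$ to the ball $|\theta|\le R$ replaces the posterior MSE by the posterior mean of $|\theta|^2$ given $|\theta|\le R$. This increases to the original MSE as $R\to\infty$. By monotone convergence, it suffices to prove the upper bounds for compactly supported priors.

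For such a prior, let

$$
\Phi(t,w)=\log\int\exp(\theta\cdot w-t|\theta|^2/2)\,\pi(d\theta).
$$

This function is jointly convex, and its derivatives of each positive order are bounded. That justifies the differentiations and integrations by parts below.

Let $\mu$, $v$ and $q$ be the mean, the trace of the covariance and the second moment of the posterior at $(t,w)$. Then

$$
\nabla\Phi=\mu,\qquad \operatorname{div}\mu=v,\qquad -2\partial_t\Phi=q=v+|\mu|^2. \tag{A.1}
$$

A subscript $t$ denotes evaluation at $(t,W_t)$, so that $U(t)=\mathrm Eq_t$. We use three facts. In them $t>k$ and $\tau=t-k$.

*Tangent planes.* Convexity at $(t,W_t)$ and at $(k,W_k)$ gives

$$
\tfrac\tau2q_t-\mu_t\cdot(W_t-W_k)\ \le\ \Phi_k-\Phi_t\ \le\ \tfrac\tau2q_k-\mu_k\cdot(W_t-W_k). \tag{A.2}
$$

*Stein's identity and positivity.* Gaussian integration by parts gives

$$
\mathrm E\{W_s\cdot\mu(t,W_s)\}=s\,\mathrm Ev(t,W_s) \tag{A.3}
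$$

for all $s\ge0$ and all $t$. Convexity gives $w\cdot\{\mu(t,w)-\mu(t,-w)\}\ge0$. Hence, for even $f$ of polynomial growth and any $s\ge0$,

$$
\mathrm E\{f(W_s)W_s\cdot\mu_s\}\ge0\ \text{ if }f\ge0,\qquad
|\mathrm E\{f(W_s)W_s\cdot\mu_s\}|\le s\|f\|_\infty U(s). \tag{A.4}
$$

The second statement follows from the first, applied to $\|f\|_\infty\pm f$, and (A.3).

*Radial smoothing.* Let $h$ be $L$-Lipschitz on $[0,\infty)$, and let $\xi_n\sim N_n(0,I)$. Put

$$
H(w)=\mathrm Eh(|w+\sqrt\tau\,\xi_d|^2),\qquad
\beta_h(w)=\mathrm Eh'(|(w,0,0)+\sqrt\tau\,\xi_{d+2}|^2).
$$

The noncentral chi-squared identity $\partial_\nu\mathrm Ef\{\chi_d^2(\nu)\}=\mathrm Ef'\{\chi^2_{d+2}(\nu)\}$ gives $\nabla H(w)=2\beta_h(w)w$. By Stein's identity,

$$
\mathrm E\{h(|W_t|^2)(W_t-W_k)\mid W_k\}=2\tau\beta_h(W_k)W_k. \tag{A.5}
$$

The function $\beta_h$ is even and bounded by $L$, and it is non-negative if $h$ is nondecreasing. Differentiating the Gaussian kernel twice shows that its Hessian has operator norm at most $L\,\mathrm E|\xi_1^2-1|/\tau\le L/\tau$.

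*Derivation of (1.1).* Let $d=1$. By (A.1), $(\partial_t+\frac12\partial_w^2)\Phi=-\mu^2/2$. Applying $-2\partial_t$ gives $(\partial_t+\frac12\partial_w^2)q=-\mu\,\partial_wq$. Hence

$$
U'(0)=-\mu_\pi\operatorname{Cov}_\pi(\theta,\theta^2)=-\mu_\pi(\kappa\sigma_\pi^3+2\mu_\pi\sigma_\pi^2).
$$

Now use $N'=-2U'/U^2$ and $\mu_\pi=-\Delta\sigma_\pi$. Contracting the prior by a factor $c$ changes $N(t)$ into $c^{-2}N(c^2t)$, whose increment over $[k,k+1]$ tends to $N'(0)$ as $c\to0$.

## Appendix B. Proof of Theorem 1

*Proof of (A).* We separate the two roles of the sample size by putting $F(s,t)=\mathrm E\Phi(t,W_s)$. Following a two-parameter free energy along characteristics is a familiar device in statistical mechanics; see Mourrat (2021).

Write $V=\mathrm Ev(t,W_s)$. By (A.3) and the Cauchy–Schwarz inequality, $\mathrm E|\mu(t,W_s)|^2\ge sV^2/d$. Therefore

$$
2\partial_sF=V,\qquad -2\partial_tF\ge V+sV^2/d .
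$$

Let $\lambda_s=\lambda(su_1)$ and $T(s)=k+\int_k^s(1+2\lambda_r)^{-1}dr$. Maximizing over $V$ gives

$$
2\frac{d}{ds}F\{s,T(s)\}\le\frac{2\lambda_sV-sV^2/d}{1+2\lambda_s}\le\frac{d\,\lambda_s^2}{s(1+2\lambda_s)} . \tag{B.1}
$$

Convexity of $F$ in $t$, and the expectation of the right-hand inequality in (A.2), give

$$
\{l-T(l)\}U(l)\le2F\{l,T(l)\}-2F(l,l),\qquad 2F(k,k)-2F(l,l)\le(l-k)U(k).
$$

Combine these with the integral of (B.1) over $[k,l]$, and divide by $d$. Since $l-T(l)=\int_k^l2\lambda_s(1+2\lambda_s)^{-1}ds$, we obtain

$$
\int_k^l\frac{2\lambda_su_1-\lambda_s^2/s}{1+2\lambda_s}\,ds\le(l-k)u_0 .
$$

As $su_1=\lambda_s+\lambda_s^2$, the integrand equals $\lambda_s^2/s$. Its integral is $G(lu_1)-G(ku_1)$. ∎

*Proof of (B).* By a diagonal argument, we may assume that $u_1>0$ and that (3.1) is strict. Choose $c$ with

$$
c+ku_0-G(ku_1)<0<c+lu_0-G(lu_1).
$$

In Example 1, give the sphere prior odds $e^{cd/2}$ against the point.

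One coordinate of a uniform point on the unit sphere has density proportional to $(1-\rho^2)^{(d-3)/2}$, and $|W_t|^2/d\to t$ in probability. Put $z=tu_1$. By Laplace's method, $2/d$ times the log marginal likelihood ratio of the sphere converges in probability to

$$
\max_{|\rho|<1}\{2\rho\sqrt z+\log(1-\rho^2)\}-z=-G(z),
$$

where the maximum is at $\rho^2=\lambda(z)/\{1+\lambda(z)\}$. For the point, the corresponding limit is $-tu_0$.

The posterior probability of the sphere therefore tends to $0$ at $t=k$ and to $1$ at $t=l$. Bounded convergence gives $U(k)/d\to u_0$ and $U(l)/d\to u_1$. ∎

## Appendix C. Proof of Theorem 2

By scaling, take $l=1$. Then $k=1-\delta$ and $x=\delta\sqrt d$. Write $Y=|W_1|^2$ and $\Psi_t=\Phi_t-\mathrm E\Phi_k$. We need the following lemma, which is proved in Appendix D.

**Lemma 1.** *Let $\pi$ have compact support, let $k<t\le1$, and let $h\ge0$ be $L$-Lipschitz. Then*

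$$
\mathrm E\{h(|W_t|^2)\Psi_t\}\le3L\,U(k). \tag{C.1}
$$

*If also $h\le1$, then*

$$
\mathrm E\{h(|W_t|^2)\Psi_t\}\ge-\{(t-k)/2+L\}\,U(k). \tag{C.2}
$$

### C.1. The upper bound in (B)

We show that, whenever $0<s\le x/2$ and $\zeta\ge\max(7,1/s)$,

$$
C_d(k,1)\le\frac{x}{2s}+9e^{s^2+2s\zeta}+13+\frac{810\,x}{\zeta^3}. \tag{C.3}
$$

Put $z=\zeta\sqrt d$. Let $g$ equal $1$ on $[0,d+z]$, equal $0$ on $[d+2z,\infty)$, and be linear in between. We split $U(1)$ into $\mathrm E\{g(Y)q_1\}$ and $\mathrm E\{\bar g(Y)q_1\}$, where $\bar g=1-g$.

*The bulk.* Let $\eta=2s/\sqrt d$ and $t=1/(1+\eta)$. Then $\eta\le\delta\le1$, $t>k$ and $1/z\le\eta/2$. The density of $W_1$ relative to that of $W_t$ is $\Lambda(|w|^2)$, where $\Lambda(y)=(1+\eta)^{-d/2}e^{\eta y/2}$.

For $y\le d+2z$ we have $\log\Lambda(y)\le d\eta^2/4+\eta z=s^2+2s\zeta$. Also $(g\Lambda)'=(\eta g/2+g')\Lambda$ and $-\eta/2\le g'\le0$. So $g\Lambda$ has Lipschitz constant at most $(\eta/2)e^{s^2+2s\zeta}$.

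Convexity of $\Phi$ in its first argument, a change of measure and Lemma 1 give

$$
\begin{aligned}
\frac{1-t}{2}\,\mathrm E\{g(Y)q_1\}
&\le\mathrm E[g(Y)\{\Phi(t,W_1)-\Phi(1,W_1)\}]\\
&=\mathrm E\{(g\Lambda)(|W_t|^2)\Psi_t\}-\mathrm E\{g(Y)\Psi_1\}\\
&\le\tfrac12\big(3\eta e^{s^2+2s\zeta}+\delta+\eta\big)U(k).
\end{aligned}
$$

Since $1-t=\eta/(1+\eta)$ and $\delta/\eta=x/(2s)$, it follows that

$$
\mathrm E\{g(Y)q_1\}\le\Big(\frac x{2s}+9e^{s^2+2s\zeta}\Big)U(k). \tag{C.4}
$$

*The tail.* The two ends of (A.2) give $q_1\le q_k+(2/\delta)(\mu_1-\mu_k)\cdot(W_1-W_k)$. Because $\bar g$ is nondecreasing, (A.5) and (A.4) show that $\mathrm E\{\bar g(Y)\mu_k\cdot(W_1-W_k)\}\ge0$. Moreover $\mathrm E(W_1-W_k\mid W_1)=\delta W_1$. Hence

$$
\mathrm E\{\bar g(Y)q_1\}\le U(k)+2\,\mathrm E\{\bar g(Y)W_1\cdot\mu_1\}. \tag{C.5}
$$

Let $h(y)=(y-d-z/4)_+$ and $c_0=\mathrm Eh(Y)$. We have $(r-a)_+\le27r^4/(256a^3)$ for $a>0$, and $\mathrm E(Y-d)^4=12d(d+4)\le60d^2$. Thus $c_0\le405\sqrt d/\zeta^3$, which is at most $z/4$ because $\zeta\ge7$.

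With $f$ the $\chi^2_d$ density, define the bounded function

$$
j(y)=\frac1{2yf(y)}\int_y^\infty\{h(r)-c_0\}f(r)\,dr .
$$

It is non-negative, because $h-c_0$ is nondecreasing and has mean zero. The identity $\int_y^\infty(r-d)f(r)\,dr=2yf(y)$ gives $\int_y^\infty f\le2yf(y)/(y-d)$ for $y>d$. So, for $y\ge d+z$,

$$
j(y)\ge1-\frac{z/4+c_0}{y-d}\ge\frac12 .
$$

Therefore $\bar g\le2j$.

Let $\bar\Phi(y)$ be the average of $\Phi(1,w)$ over the sphere $|w|^2=y$. The average of $w\cdot\mu(1,w)$ over that sphere is $2y\bar\Phi'(y)$. Integrating by parts in $y$ gives

$$
\mathrm E\{j(Y)W_1\cdot\mu_1\}=\mathrm E[\{h(Y)-c_0\}\Psi_1]\le(3+c_0\delta/2)\,U(k).
$$

The last step uses (C.1) for $h$, and (C.2) for the constant function $1$. By (A.4), we may replace $\bar g$ by $2j$ on the right of (C.5). This gives

$$
\mathrm E\{\bar g(Y)q_1\}\le(13+2c_0\delta)U(k)\le(13+810x/\zeta^3)U(k).
$$

Together with (C.4), this proves (C.3).

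For large $x$, take $\zeta=(\log x)^{1/4}$ and $s=\sqrt{\log x}-2\zeta$. Then $s^2+2s\zeta=\log x-2(\log x)^{3/4}$. The last three terms of (C.3) are $o(x/\sqrt{\log x})$, and the upper bound follows. ∎

### C.2. Proof of (C)

By scaling, it suffices to show that $U'(1)\le(1+\sqrt{d/2})U(1)$. Write $W=W_1$ and $p(w)=w\cdot\mu(1,w)$. With variances and covariances taken under the posterior,

$$
2\partial_tq=-\operatorname{Var}|\theta|^2,\qquad w\cdot\nabla q=\operatorname{Cov}(|\theta|^2,w\cdot\theta),\qquad w\cdot\nabla p-p=\operatorname{Var}(w\cdot\theta).
$$

Differentiating $U(t)=\mathrm Eq(t,\sqrt t\,W)$ gives $2U'(1)=\mathrm E(W\cdot\nabla q-\operatorname{Var}|\theta|^2)$.

Put $z=\sqrt{32d}$. Let $\alpha(y)$ equal $0$ for $y\le d-z$, equal $1$ for $y\ge d$, and be linear in between. Write $\alpha=\alpha(Y)$. Expanding $\operatorname{Var}(|\theta|^2-\alpha W\cdot\theta)\ge0$ gives

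$$
2U'(1)\le\mathrm E\{(1-2\alpha)W\cdot\nabla q\}+\mathrm E\{\alpha^2(W\cdot\nabla p-p)\}.
$$

Stein's identity yields $\mathrm E\{\phi(Y)W\cdot\nabla\psi\}=\mathrm E[\{(Y-d)\phi(Y)-2Y\phi'(Y)\}\psi]$. So the first term on the right equals

$$
\mathrm E[\{(Y-d)(1-2\alpha)+4Y\alpha'\}q].
$$

The second equals $\mathrm E[\{(Y-d-1)\alpha^2-4Y\alpha\alpha'\}p]$. By (A.4) and Stein's identity, it is at most

$$
\mathrm E\{(Y-d)_+p\}=\mathrm E\{(Y-d)_+v+2\,\mathbf 1_{Y>d}\,p\}\le\mathrm E\{(Y-d)_+q\}+2U(1).
$$

Collect the coefficient of $q$. It is zero for $Y>d$ and negative for $Y<d-z$. In between it equals

$$
z(1-\alpha)(2\alpha-1)+4Y/z\le z/8+4d/z=\sqrt{2d}.
$$

Hence $2U'(1)\le(\sqrt{2d}+2)U(1)$. ∎

### C.3. The lower bound in (B)

Let $x\ge e$, and put $s=\sqrt{\log x}$, $y=s+1/\delta$ and $D(r)=\log(1+r)-r/(1+r)$. In the prior (4.1), take

$$
\nu=\frac{2y}{\sqrt d},\qquad a^2=\frac{4y}{\delta}\,(s+1+s^{3/4}),\qquad
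\log\varepsilon=2ys^{3/4}-\frac{a^2}2+\frac d2D(\nu).
$$

Write $|W_t|^2=tY_t$ with $Y_t\sim\chi^2_d$, and put $\omega_t=t\nu/(1+t\nu)$. The posterior odds $O_t$ of the normal component satisfy

$$
\log O_t=\log\varepsilon+\frac{ta^2}2-\frac d2D(t\nu)+\frac{\omega_t}2(Y_t-d)-\log\cosh(a\,e_1\cdot W_t).
$$

Within that component, the posterior MSE is

$$
Q_t=\frac{d\nu}{1+t\nu}+\frac{t\nu^2Y_t}{(1+t\nu)^2}.
$$

*At $t=1$.* We have $\log O_1\ge2ys^{3/4}-\nu|Y_1-d|/2-a|e_1\cdot W_1|$. Since $1/\delta\le y$, we have $a^2\le12y^2s$. Both subtracted terms therefore have mean $O(y\sqrt s)$, and $O_1\to\infty$ in probability as $x\to\infty$. Also $\nu\le2(s+1)/x\to0$. Hence

$$
U(1)\ge\{1-o(1)\}\,d\nu=\{1-o(1)\}\,2yx/\delta. \tag{C.6}
$$

*At $t=k$.* Let $\rho=s/y\in(0,1)$. Since $O/(1+O)\le O^\rho$, we have $U(k)\le a^2+\mathrm E(O_k^\rho Q_k)$. From $D'(r)\le r$ and $d\nu^2/4=y^2$,

$$
\log O_k\le-2y(s+1)+(1-k^2)y^2+\omega_k(Y_k-d)/2 .
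$$

Put $b=\rho\omega_k$. Then $b^2/(1-b)\le\rho^2k^2\nu^2$, and the chi-squared moment generating function gives

$$
\mathrm Ee^{b(Y_k-d)/2}\le\exp\Big\{\frac{db^2}{4(1-b)}\Big\}\le e^{k^2s^2}.
$$

Under the corresponding tilted law, $Y_k$ has mean $d/(1-b)\le d(1+k\nu)$, so $Q_k$ has mean at most $d\nu$. Therefore

$$
\log\frac{\mathrm E(O_k^\rho Q_k)}{d\nu}\le-2s(s+1)+(1-k^2)s(s+1/\delta)+k^2s^2=-s^2-\delta s .
$$

It follows that $U(k)\le a^2+d\nu/x=\{1+o(1)\}\,4ys/\delta$. With (C.6), this gives $U(1)/U(k)\ge\{1-o(1)\}\,x/(2s)$. All error terms are bounded by functions of $x$ alone. ∎

### C.4. Proof of (A)

By (B), there is $x_0\ge1$ such that (A) holds, and $C_d\ge2$, whenever $x\ge x_0$. It remains to show that $C_d-1$ is of exact order $x$ for $x\le x_0$.

*Upper bound.* For $1/2\le x\le x_0$, use (C.3) with $s=1/4$ and $\zeta=7$. For $x<1/2$ we have $\delta<1/2$, and (C) gives $C_d\le e^{4x}$.

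*Lower bound.* Write $\log C_d(k,l)=\varphi_d(r)$, where $r=\log(l/k)\in(0,\infty]$. The definition of $C_d$ gives $\varphi_d(nr)\le n\varphi_d(r)$ for positive integers $n$. Priors supported on a line through $\theta_0$ give $\varphi_d\ge\varphi_1$.

We claim that there are absolute constants $b,c>0$ such that $\varphi_d(r)\ge c$ whenever $r\ge b/\sqrt d$.

* If $\sqrt d\ge2x_0$ and $r\ge2x_0/\sqrt d$, then $x=\sqrt d(1-e^{-r})\ge x_0$, so $\varphi_d(r)\ge\log2$.
* For the finitely many other $d$, use (1.1) to choose a scalar prior with $U(l)>U(0)$ for some $l$. Continuity of $U$ at $0$ then bounds $\varphi_1(r)$ away from zero for all large $r$.

This proves the claim, and with it the lower bound when $r\ge b/\sqrt d$. For $r<b/\sqrt d$, take $n=\lceil b/(r\sqrt d)\rceil\le2b/(r\sqrt d)$. Then $\varphi_d(r)\ge c/n\ge cx/(2b)$, because $r\ge\delta$. Since $C_d-1\ge\varphi_d$, the proof is complete. ∎

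## Appendix D. Proof of Lemma 1

Let $\tau=t-k$, and let $H$ and $\beta=\beta_h$ be as in Appendix A. Then

$$
\mathrm E\{h(|W_t|^2)\Psi_t\}=\operatorname{Cov}\{H(W_k),\Phi_k\}+\mathrm E\{h(|W_t|^2)(\Phi_t-\Phi_k)\}. \tag{D.1}
$$

*The covariance.* The functions $L|w|^2\pm H(w)$ are nondecreasing functions of $|w|$. So is the spherical average of the convex function $\Phi(k,\cdot)$. Chebyshev's association inequality and two applications of Stein's identity give

$$
|\operatorname{Cov}\{H(W_k),\Phi_k\}|\le L\operatorname{Cov}(|W_k|^2,\Phi_k)=Lk^2\,\mathrm Ev_k\le Lk^2U(k). \tag{D.2}
$$

*Proof of (C.2).* Suppose $0\le h\le1$. By (A.2), (A.5) and (A.4), the last term in (D.1) is at least

$$
2\tau\,\mathrm E\{\beta(W_k)W_k\cdot\mu_k\}-\tfrac\tau2U(k)\ge-(2k\tau L+\tau/2)U(k).
$$

Add (D.2), and use $k^2+2k\tau\le1$.

*Proof of (C.1).* Let $\langle\cdot\rangle$ denote the posterior average at $(k,W_k)$. Since $\log r\le r-1$,

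$$
\Phi_t-\Phi_k\le\big\langle e^{\theta\cdot(W_t-W_k)-\tau|\theta|^2/2}\big\rangle-1 .
$$

Multiply by $h(|W_t|^2)\ge0$ and take expectations. The exponential factor shifts the mean of $W_t-W_k$ to $\tau\theta$. So the last term in (D.1) is at most

$$
\mathrm E\langle H(W_k+\tau\theta)-H(W_k)\rangle
=2\int_0^\tau\mathrm E\big\langle\beta(W_k+s\theta)\,(\theta\cdot W_k+s|\theta|^2)\big\rangle\,ds. \tag{D.3}
$$

Fix $s\le\tau$ and write $\beta(w+s\theta)=\beta(w)+\gamma(w,\theta)$. The bounds on $\beta$ and its Hessian give $|\gamma|\le2L$ and $|\theta\cdot\nabla_w\gamma|\le L|\theta|^2$. The integrand in (D.3) has three parts.

* The part containing $s|\theta|^2$ is at most $sLU(k)$.
* The part $\mathrm E\{\beta(W_k)W_k\cdot\mu_k\}$ is at most $kLU(k)$, by (A.4).
* The remaining part is $\mathrm E\{W_k\cdot\langle\gamma\theta\rangle\}$. By Stein's identity it equals $k\,\mathrm E\langle\theta\cdot\nabla_w\gamma+\gamma\,\theta\cdot(\theta-\mu_k)\rangle$. This is at most $3kLU(k)$, because $\langle|\theta||\theta-\mu_k|\rangle\le q_k$.

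Hence (D.3) is at most $(8k\tau+\tau^2)LU(k)$. Add (D.2), and note that $k^2+8k\tau+\tau^2\le\frac52(k+\tau)^2\le3$. ∎

## Appendix E. Proof of Corollary 1

By Appendix A, the value $C_d(k,l)$ is approached by compactly supported priors. Approximating such a prior weakly within a fixed ball, and using bounded convergence, shows that it is also approached by priors on finitely many points $h_1,\dots,h_r$.

Given such a prior, put the same weights on the points $\theta_0+(nJ)^{-1/2}h_j$ of the regular model. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), their log likelihood ratios against $\theta_0$ after $nt$ observations converge jointly in law to $h_j\cdot W_t-t|h_j|^2/2$, for $t\in\{k,l\}$.

The posterior loss multiplied by $n$ is a bounded continuous function of these ratios. (If all $r$ likelihoods vanish, an event whose probability tends to zero, take the posterior to be the prior.) Hence $nU(nt)$ converges to the risk at $t$ in the normal model, and the corollary follows. ∎
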